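# Smoothed Box Embeddings Need Polynomial Dimension, Even at Unlimited Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Box embeddings with binary codes can represent every directed graph. The versions used in practice smooth their volumes with log-sum-exp. Their scores are therefore transcendental, and the usual counting proof of a dimension lower bound breaks down: the classical estimate for the number of representable graphs exceeds the number of all graphs.

We prove that $d$-dimensional Gumbel boxes, with or without per-vertex codes, represent at most $2^{O(d^5n^{3/2}\sqrt{\log n})}$ directed graphs on $n$ vertices. This counts all real parameters, thresholds and positive temperatures, with no margin assumption. Consequently, almost every bipartite directed acyclic graph needs dimension $\Omega(n^{1/10})$, even to be fitted with a constant advantage over chance. The same dimension bound holds with up to $n^{19/10}$ global binary codes. With $k\ge n^{19/10}$ such codes, the optimal dimension for representing all directed graphs is $\Theta(n^2/k+\log n)$. The counting theorem applies to every pairwise score built from arithmetic, exponentials and logarithms of positive functions.

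## 1 Introduction

Box embeddings assign a box to each vertex and predict an edge when one box covers enough of another. Boratko et al. [3] showed that they represent every directed acyclic graph (DAG) with $n$ vertices and maximum degree $\Delta$ in dimension $O((\Delta+2)\log n)$. Zhang, Boratko, Musco and McCallum [15] added global and per-vertex binary codes in order to represent cycles. With per-vertex codes they obtain every directed graph in dimension $O(n^2)$, and a bound that reduces to $O((\Delta+2)\log n)$ on DAGs [15, Theorems 7 and 8].

These models are built on the smoothed Gumbel box, G-Box [4]. The constructions use hard boxes, and carry over because G-Box can imitate hard boxes at any temperature [15, Theorem 1]. Lower bounds do not carry over. Smoothing makes the score depend on every endpoint through exponentials and logarithms, and finely tuned endpoints might use this dependence to store far more information.

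Standard tools barely limit this possibility. For polynomial scores, Warren's theorem [14] bounds the number of representable graphs. Its analogue for exponentials [9, 10] is exponential in the *square* of the number of parameters. An embedding has at least $n$ parameters, so that bound exceeds $2^{n^2}$. Applied to a single vertex, it shows only that some DAGs need dimension $\Omega((\log n)^{1/4})$. To our knowledge, no published result rules out that G-Box represents all DAGs in polylogarithmic dimension.

We rule this out. Our contributions are:

1. A bound on the number of graphs represented by any exp-log score. Its exponent is $n^{3/2}\sqrt{\log n}$ times a polynomial in the size of the score (Theorem 1).
2. Dimension lower bounds of $\Omega(n^{1/10})$ and $\Omega(\Delta^{1/10})$ on DAGs. They hold for G-Box, for per-vertex codes, and for a limited but polynomial number of global codes (Theorem 2).
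3. The optimal dimension at positive temperature when there are at least $n^{19/10}$ global codes, with the leading constant in part of that range (Theorem 3).

## 2 Background

Graphs are directed and have no loops. An energy $E$ and a threshold $T$ *represent* $G=(V,\mathcal E)$ if, for all distinct $u,v\in V$,
$$E(u,v)<T\iff (u,v)\in\mathcal E .$$
Logarithms are natural unless a base is shown. Implied constants are absolute unless stated otherwise.

### 2.1 Smoothed boxes and binary codes

Let $\mathrm{LSE}_t(a,b)=t\log(e^{a/t}+e^{b/t})$. For temperatures $\tau,\nu>0$ and endpoints $x=(x^-,x^+)$ and $y=(y^-,y^+)$ in $\mathbb R^2$, put
$$F(x,y)=\frac{\mathrm{LSE}_\nu\big(-\mathrm{LSE}_\tau(-x^+,-y^+)-\mathrm{LSE}_\tau(x^-,y^-),\,0\big)}{\mathrm{LSE}_\nu(y^+-y^-,\,0)}.$$
This smooths the hard score $|x\cap y|/|y|$ of two intervals.

Given $\phi:V\to(\mathbb R^2)^d$, let $E_i(u,v)=-\log F(\phi(u)_i,\phi(v)_i)$. We consider the three models of [15]:

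- **G-Box** has energy $\sum_i E_i(u,v)$.
- **VBC-Box** has per-vertex codes $\kappa(u)\in[0,1]^d$ and energy $\sum_i\kappa_i(u)\kappa_i(v)E_i(u,v)$. It contains G-Box as the case $\kappa\equiv1$.
- **GBC-Box** has $k$ global codes $b^1,\dots,b^k\in\{0,1\}^d$ and energy $\min_j\sum_i b^j_iE_i(u,v)$.

### 2.2 Exp-log models

A *program of length $s$* on $\mathbb R^N$ is a list of $s$ functions $\mathbb R^N\to\mathbb R$. Each is obtained by one operation from coordinates, real constants and earlier members. The operations are sum, difference, product, exponential, and logarithm of an everywhere positive function. The program computes its last member.

**Definition 1.** A *model of size $L$* is a list of $q\le2^L$ *tests* $f_1,\dots,f_q:\mathbb R^L\times\mathbb R^L\to\mathbb R$, each computed by a program of length at most $L$. A *table of order $n$* is an array
$$\big(\mathbf 1[f_j(x_u,y_v)<0]\big)_{u,v\in[n],\,j\in[q]}$$
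arising from some $x_1,\dots,x_n,y_1,\dots,y_n\in\mathbb R^L$.

Shared parameters, such as temperatures or the weights of a sigmoid decoder, can be copied into every $x_u$. They then count towards $L$.

## 3 Limits on Representational Capacity

**Theorem 1.** For $L\ge1$ and $n\ge2$, a model of size $L$ has at most
$$2^{O\left(n^{3/2}\left(L^5+L^{7/2}\sqrt{\log n}\right)\right)}$$
tables of order $n$.

The proof, in Appendices A and B, never describes the whole embedding at once. It splits the sources into small blocks. It then replaces the parameters of each block by a member of a short fixed list, chosen so that every neighborhood in the block remains realizable. Each target is free to move separately for each block. The quadratic cost of the classical bound is thus paid only within blocks.

For a sufficiently large absolute constant $C_0$, write
$$H(n,d)=C_0\,n^{3/2}\big(d^5+d^{7/2}\sqrt{\log n}\big).$$

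**Corollary 1.** Fix a set of $n\ge2$ vertices. Allow all real endpoints, all thresholds, all positive temperatures, and any dimension at most $d$. Then:

- VBC-Box, and hence G-Box, represents at most $2^{H(n,d)}$ graphs.
- GBC-Box with $k$ codes represents at most $2^{H(n,d)+\min(kd,\,2^d)}$ graphs.

The hard instances need no cycles. Split $V$ into sets $A$ and $B$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The *random bipartite DAG* contains each pair of $A\times B$ independently with probability $1/2$, and has no other edges. It is always transitively closed.

**Theorem 2.** For every $\varepsilon\in(0,1/2]$ there is $c>0$ such that the random bipartite DAG has the following property with probability tending to one. In dimension $d\le cn^{1/10}$, no G-Box or VBC-Box embedding, and no GBC-Box embedding with $k\le n^{19/10}$ codes, is correct on a fraction $1/2+\varepsilon$ or more of $A\times B$. This holds simultaneously for all thresholds and positive temperatures.

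In particular, for $1\le\Delta<n$, some $n$-vertex DAG of maximum degree at most $\Delta$ needs dimension $\Omega(\Delta^{1/10})$ in G-Box, in VBC-Box, and in GBC-Box with $k\le\Delta^{19/10}$ codes.

So the factor $\Delta$ in the upper bounds of [3, 15] cannot be replaced by $\Delta^\gamma$ with $\gamma<1/10$, however the smoothing is used.

The restriction on $k$ is necessary up to a constant factor, and beyond it Corollary 1 determines the answer. For given $\tau,\nu>0$, let $d^*(n,k)$ be the least dimension in which GBC-Box with $k$ codes represents every graph on $n$ vertices.

**Theorem 3.** Uniformly in the temperatures, if $k\ge n^{19/10}$ then
$$d^*(n,k)=\Theta(n^2/k+\log n).$$
If moreover $k/n^{19/10}\to\infty$ and $k\log n/n^2\to0$, then $d^*(n,k)=(1+o(1))\,n^2/k$.

**Remark 1.** Corollary 1 also gives a guarantee for link prediction. Draw $m$ labeled pairs independently from any distribution. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ the training and test errors of every $d$-dimensional VBC-Box embedding differ by at most
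$$\sqrt{\frac{H(n,d)+\log(2/\eta)}{2m}}.$$
For $d=o(n^{1/10})$, a sample of $o(n^2)$ pairs therefore suffices for any fixed accuracy and confidence.

## 4 Related Work

**Polynomial scores.** Dimension lower bounds by counting sign patterns go back to Alon, Frankl and Rödl [2]. Gokhale et al. [8] recently used this method to show that inner-product embeddings of reachability in DAGs need dimension $\Omega(n)$. A fixed semialgebraic relation defines $2^{O(n\log n)}$ graphs; see Sauermann [13]. These results require algebraic predicates.

**Exponentials and logarithms.** Karpinski and Macintyre [9] bounded the VC dimension of sigmoid networks using Khovanskii's theory [10]. Our Proposition 1 is essentially their bound, and we include a proof in the form we need. It gives VC dimension $D=O(d^4)$ for neighborhoods in G-Box. For fixed $D$, there are $2^{O(n^{2-1/D}\log n)}$ graphs of VC dimension $D$ [1, 6]. That exponent tends to $2$ as the model grows, whereas ours stays at $3/2$. Filmus et al. [5] bound growth functions of quantified restricted Pfaffian formulas, with constants depending on the format. We need explicit dependence on a number of variables that grows with $n$.

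**Proof ideas.** Fox, Pach and Suk [6] count intersection graphs of pseudo-segments by describing a small arrangement at roughly quadratic cost and then locating the other objects in it. Our use of blocks has the same outline, with a Lagrange multiplier argument in place of planar geometry. Identifying a solution through a few critical examples is the idea of sample compression [12].

## 5 Conclusion

Smoothing and unlimited precision cannot bring the dimension of box embeddings below a fixed power of $n$, unless nearly quadratically many global codes are used. We do not claim that the exponent $1/10$ is optimal. Our hard instances are partial orders, so they embed in at most $n$ dimensions, and the gap remains open. Remark 2 shows that an argument using only the size of the model cannot pass $\sqrt n$.

## References

[1] N. Alon, J. Balogh, B. Bollobás, R. Morris. The structure of almost all graphs in a hereditary property. *J. Combin. Theory Ser. B* 101, 2011.

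[2] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[3] M. Boratko, D. Zhang, N. Monath, L. Vilnis, K. Clarkson, A. McCallum. Capacity and bias of learned geometric embeddings for directed graphs. *NeurIPS*, 2021.

[4] S. Dasgupta, M. Boratko, D. Zhang, L. Vilnis, X. Li, A. McCallum. Improving local identifiability in probabilistic box embeddings. *NeurIPS*, 2020.

[5] Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld, A. Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.

[6] J. Fox, J. Pach, A. Suk. Enumeration of intersection graphs of $x$-monotone curves. arXiv:2405.20547, 2024.

[7] A. Gabrielov, N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*, Kluwer, 2004.

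[8] P. Gokhale, P. Indyk, Y. Liu, S. Silwal, T. C. Wang, H. Xu. Compact geometric representations of hierarchies. arXiv:2606.18520, 2026.

[9] M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. Syst. Sci.* 54, 1997.

[10] A. Khovanskii. *Fewnomials*. AMS, 1991.

[11] P. Koiran, E. Sontag. Neural networks with quadratic VC dimension. *J. Comput. Syst. Sci.* 54, 1997.

[12] N. Littlestone, M. Warmuth. Relating data compression and learnability. Technical report, 1986.

[13] L. Sauermann. On the speed of algebraically defined graph classes. *Adv. Math.* 380, 2021.

[14] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

[15] D. Zhang, M. Boratko, C. Musco, A. McCallum. Modeling transitivity and cyclicity in directed graphs via binary code box embeddings. *NeurIPS*, 2022.

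## A Critical Values of Exp-Log Systems

This section collects three lemmas that let us count sets by counting the maxima of a linear function on them.

A *Pfaffian chain* of order $r$ and degree $\alpha$ on $\mathbb R^N$ is a list of analytic functions $h_1,\dots,h_r$ with the following property. Every first partial derivative of $h_i$ is a polynomial of degree at most $\alpha$ in the coordinates and $h_1,\dots,h_i$. We use this weakening of Khovanskii's bound, as stated in [7, Corollary 3.3].

**Fact.** Let $\alpha,\beta\ge1$. Take finitely many polynomials of degree at most $\beta$ in the coordinates and the members of such a chain. Their common zero set in $\mathbb R^N$ has at most
$$2^{r^2+1}\big(2N(\alpha+\beta)\big)^{N+r}$$
connected components.

**Lemma 1.** Let $g_1,\dots,g_t$, with $1\le t\le N$, be computed by programs of length at most $s$ on $\mathbb R^N$. Suppose their gradients are linearly independent at every point of $X=\{z:g_i(z)=\ell_i\text{ for all }i\}$. Then for every $\xi\in\mathbb R^N$, the function $\langle\xi,\cdot\rangle$ has at most $2^{O(N^2s^2)}$ critical values on $X$.

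*Proof.* In each program, insert $1/h$ just before every member $\log h$. The new list has at most $2s$ members. Besides the rules for sums and products, we have
$$\partial e^h=e^h\,\partial h,\qquad \partial(1/h)=-(1/h)^2\,\partial h,\qquad \partial\log h=(1/h)\,\partial h .$$
By induction, each partial derivative of the $i$th member is a polynomial of degree at most $2i$ in the coordinates and the first $i$ members. Concatenating the $t$ lists gives a Pfaffian chain of order at most $2sN$ and degree at most $4s$.

The critical points are the projections of the solutions $(z,\lambda)\in\mathbb R^{N+t}$ of
$$g_i(z)=\ell_i\quad(i\le t),\qquad \xi=\sum_i\lambda_i\nabla g_i(z).$$
These equations have degree at most $4s+1$ in the variables and the chain. By the Fact, their solution set has $2^{O(N^2s^2)}$ components.

The image of a component under $\langle\xi,z\rangle$ is an interval of critical values. By Sard's theorem on the manifold $X$, this interval has measure zero, so it is a point. ∎

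A *constraint* is an inequality $g(z)\le\ell$ or $g(z)\ge\ell$ with $g$ smooth. We call $\ell$ its *level*, and say that it is *active* where equality holds. A finite family of constraints is in *general position* if, at every point, the gradients of the active constraints are linearly independent.

**Lemma 2.** A finite family of constraints on $\mathbb R^N$ is in general position for almost every choice of levels. Suppose it is in general position, $\xi\ne0$, and $z$ maximizes $\langle\xi,\cdot\rangle$ subject to some subfamily. Then there is a nonempty set $J$ of constraints of that subfamily, all active at $z$, such that
$$\xi=\sum_{i\in J}\lambda_i\nabla g_i(z),\qquad\text{with every }\lambda_i\ne0. \tag{1}$$

*Proof.* For each set $J$ of constraints, Sard's theorem shows that almost every vector of levels is a regular value of $(g_i)_{i\in J}$. There are finitely many $J$, which proves the first claim.

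Near the maximizer $z$, the inactive constraints of the subfamily remain satisfied. Hence $z$ is a local maximum on the manifold where the active ones hold with equality. Apply the Lagrange multiplier theorem and discard the zero multipliers. Some remain because $\xi\neq0$. ∎

**Lemma 3.** Given finitely many nonempty compact sets $K_i\subseteq\mathbb R^m$, there is $\xi\ne0$ with two properties. The function $\langle\xi,\cdot\rangle$ has a unique maximizer on each $K_i$. Any two of the sets with the same maximum value have the same maximizer.

*Proof.* The support function $h_i(\xi)=\max_{z\in K_i}\langle\xi,z\rangle$ is convex, and so differentiable almost everywhere. Every maximizer is a subgradient. At a point of differentiability, the maximizer is therefore unique and equals $\nabla h_i(\xi)$.

Fix $h=h_i-h_j$ and a coordinate direction. Consider the set where $h=0$ and the partial derivative of $h$ in that direction exists and is nonzero. It meets each line in that direction in isolated points, so it is null by Fubini's theorem. Thus, for almost every $\xi$, the equality $h_i(\xi)=h_j(\xi)$ implies $\nabla h_i(\xi)=\nabla h_j(\xi)$. ∎

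## B Representational Capacity of Exp-Log Models

Theorem 1 rests on two statements:

1. Once a block of sources is fixed, a target has few possible neighborhoods in it.
2. A short list of parameter choices for the block accounts for all of its possible systems of neighborhoods.

**Proposition 1.** Let $g_1,\dots,g_M$ be computed by programs of length at most $s$ on $\mathbb R^N$. As $z$ ranges over $\mathbb R^N$, the vector $(\mathbf 1[g_j(z)<0])_{j\le M}$ takes at most $(2M+2N+1)^N\,2^{O(N^2s^2)}$ values.

*Proof.* Choose a witness $z_\sigma$ for each value $\sigma$. Choose $R$ larger than the absolute values of all their coordinates. Choose $\delta>0$ so that no $g_j(z_\sigma)$ lies in $[-2\delta,0)$.

For each $j$, introduce the two constraints
$$g_j\le\ell_j^-\ \text{ with }\ell_j^-\in(-2\delta,-\delta),\qquad g_j\ge\ell_j^+\ \text{ with }\ell_j^+\in(-\delta,0).$$
For each coordinate, introduce an upper bound with level in $(R,R+1)$ and a lower bound with level in $(-R-1,-R)$. We call these *coordinate bounds*. By Lemma 2, we may choose all $2M+2N$ levels in general position.

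Let $K_\sigma$ be defined by the coordinate bounds, by $g_j\le\ell_j^-$ whenever $\sigma_j=1$, and by $g_j\ge\ell_j^+$ whenever $\sigma_j=0$. It is compact and contains $z_\sigma$. These sets are pairwise disjoint, so Lemma 3 gives $\xi$ for which their maximum values are distinct.

By (1), each maximum is a critical value of $\langle\xi,\cdot\rangle$ on a set where between $1$ and $N$ specified constraints are active. There are at most $(2M+2N+1)^N$ choices of these constraints. Lemma 1 bounds the number of critical values for each choice. ∎

Now fix a model of size $L$. Proposition 1 with $N=2L$, $M=q$ and $s=L$ gives
$$\#\big\{(\mathbf 1[f_j(x,y)<0])_{j\le q}:x,y\in\mathbb R^L\big\}\le2^{O(L^4)}. \tag{2}$$

For a block of $a$ sources, put $m=aL$ and $\theta=(x_1,\dots,x_a)\in\mathbb R^m$. For $\delta\ge0$, define the set of *patterns*
$$\mathcal S_\delta(\theta)=\Big\{\big(\mathbf 1[f_j(x_u,y)<-\delta]\big)_{u\le a,\,j\le q}\;:\;y\in\mathbb R^L\Big\}.$$
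Proposition 1, applied to the $aq$ functions $y\mapsto f_j(x_u,y)+\delta$, gives
$$|\mathcal S_\delta(\theta)|\le2^{O(L^4+L\log a)}\qquad\text{for all }\theta\text{ and }\delta. \tag{3}$$
This is the first statement. The second is the main step.

**Proposition 2.** For every $a\ge1$ there are $\delta>0$ and a set $\Theta\subseteq\mathbb R^m$ of size $2^{O(a^2L^6)}$ with the following property. For every $\theta\in\mathbb R^m$ there is $\theta^*\in\Theta$ such that $\mathcal S_0(\theta)\subseteq\mathcal S_\delta(\theta^*)$.

*Proof.* Let $\mathcal F$ be the finite family of distinct sets $\mathcal S_0(\theta)$, and let $\Sigma$ be their union. Applying (2) to each source gives $|\Sigma|\le2^{O(aL^4)}$.

For each $S\in\mathcal F$, fix $\theta_S$ with $\mathcal S_0(\theta_S)=S$. For each $\sigma\in S$, fix a target $y_{S,\sigma}$ that produces $\sigma$ against $\theta_S$. There are finitely many such witnesses. Choose $R$ larger than the absolute values of all their coordinates. Choose $\delta>0$ so that none of their test values lies in $[-2\delta,0)$.

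*Step 1: the constraints.* We work in $\mathbb R^m\times(\mathbb R^L)^\Sigma$, whose points consist of $\theta$ and one target $y_\sigma$ for every $\sigma\in\Sigma$. The *common* constraints are the $2m$ coordinate bounds on $\theta$, with levels in the same ranges as in Proposition 1.

Each $\sigma\in\Sigma$ *owns* the $2L$ coordinate bounds on $y_\sigma$. For each $u\le a$ and $j\le q$, it also owns the constraint
$$
\begin{aligned}
f_j(x_u,y_\sigma)&\le\ell_{\sigma uj},\quad \ell_{\sigma uj}\in(-2\delta,-\delta),&&\text{if }\sigma_{uj}=1,\\
f_j(x_u,y_\sigma)&\ge\ell_{\sigma uj},\quad \ell_{\sigma uj}\in(-\delta,0),&&\text{if }\sigma_{uj}=0.
\end{aligned}
$$
Use Lemma 2 to fix all levels in general position. They do not depend on $S$.

*Step 2: the list.* For $S\in\mathcal F$, impose the common constraints and those owned by members of $S$. Let $K_S\subseteq\mathbb R^m$ be the projection of the resulting feasible set.

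Every variable that occurs in these constraints is bounded, so $K_S$ is compact. The witnesses show that $\theta_S\in K_S$. By the choice of levels,
$$S\subseteq\mathcal S_\delta(\theta)\qquad\text{for every }\theta\in K_S .$$

Apply Lemma 3 to the sets $K_S$ to obtain $\xi$. Let $\theta_S^*$ be the maximizer on $K_S$, and put $\Theta=\{\theta^*_S:S\in\mathcal F\}$. This set has the required containment property. By Lemma 3, its size equals the number of distinct values $\langle\xi,\theta_S^*\rangle$.

*Step 3: at most $m$ targets are critical.* Fix $S$ and lift $\theta_S^*$ to a feasible point $z$. This point maximizes $\langle(\xi,0),\cdot\rangle$. Lemma 2 gives a nonempty set $J$ of active constraints with
$$(\xi,0)=\sum_{i\in J}\lambda_i\nabla g_i(z),\qquad\text{every }\lambda_i\ne0. \tag{4}$$
Let $P$ be the set of patterns that own a constraint of $J$. For $\sigma\in P$, let $w_\sigma$ be the part of the sum (4) contributed by the constraints that $\sigma$ owns.

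No other constraint involves $y_\sigma$, so (4) forces the $y_\sigma$-component of $w_\sigma$ to vanish. Its components along the other targets also vanish, because its constraints do not involve them. Hence $w_\sigma\in\mathbb R^m\times\{0\}$.

The vectors $w_\sigma$ are nontrivial combinations of disjoint parts of a linearly independent family. They are therefore linearly independent, and
$$|P|\le m .$$

*Step 4: counting the values.* The constraints in $J$ involve only $\theta$ and the targets indexed by $P$. These are $N\le m(L+1)$ variables, and general position gives $|J|\le N$.

Consider the subset of $\mathbb R^N$ where all constraints of $J$ are active. By (4), $\langle\xi,\theta_S^*\rangle$ is a critical value of $\langle\xi,\theta\rangle$ on this set. The set depends only on $J$, and general position supplies the hypothesis of Lemma 1. Each $J$ thus accounts for at most
$$2^{O(N^2L^2)}=2^{O(a^2L^6)}$$
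values.

It remains to count the possible $J$. There are at most $(|\Sigma|+1)^m=2^{O(a^2L^5)}$ choices of $P$. Given $P$, the number of choices of $J$ is at most
$$\big(1+2m+m(2L+aq)\big)^{m(L+1)}=2^{O(aL^2(L+\log a))}.$$
Multiplying the three bounds gives $|\Theta|\le2^{O(a^2L^6)}$. ∎

Combining the two statements gives the counting theorem.

**Theorem 1 (restated).** A model of size $L$ has at most $2^{O(n^{3/2}(L^5+L^{7/2}\sqrt{\log n}))}$ tables of order $n\ge2$.

*Proof.* Put $D=L^4+L\log n$. It suffices to bound the logarithm of the number of tables by $O(L^3n^{3/2}\sqrt D)$.

Suppose first that $\sqrt{nD}<L^3$. Applying (2) to each pair gives the bound $O(n^2L^4)$, and
$$n^2L^4\le n^2D\le L^3n^{3/2}\sqrt D .$$

Otherwise let $a=\lceil\sqrt{nD}/L^3\rceil$, so that $a\le2\sqrt{nD}/L^3$. Also $a\le n$, because $D/L^6\le1+\log n\le n$. Split the sources into $\lceil n/a\rceil\le2n/a$ blocks of size $a$, repeating a source to fill the last block.

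Given a table, take vectors that produce it. For each block, record the point $\theta^*\in\Theta$ supplied by Proposition 2. For each block and each target, record the target's pattern as an element of $\mathcal S_\delta(\theta^*)$. These records determine the table. By Proposition 2 and (3), the logarithm of their number is
$$O\Big(\frac na\big(a^2L^6+nD\big)\Big)=O\big(L^3n^{3/2}\sqrt D\big).\qquad∎$$

**Remark 2.** Some model of size $O(\sqrt n)$ with one test has all $2^{n^2}$ tables. This is the bit extraction idea of [11].

Let $w=\lceil\sqrt n\rceil$ and $\psi(t)=2t^2-1$. Each point of $(-1,1)$ has one positive and one negative preimage in $(-1,1)$. The signs of $t,\psi(t),\dots,\psi^{w-1}(t)$ can therefore be prescribed freely, and a row of the table can be stored in a vector $x\in\mathbb R^w$. Let a target be a pair $(y',y'')$ of standard basis vectors. The test $\sum_{j=1}^w y_j''\,\psi^{j-1}(\langle x,y'\rangle)$ reads off the required entry.

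## C Dimensionality Lower Bounds for Smoothed Boxes

We first check that all three box models fit into one exp-log model.

*Proof of Corollary 1.* Take
$$x_u=(\phi(u),\kappa(u),\log\tau,\log\nu,T),\qquad y_v=(\phi(v),\kappa(v)),$$
and let all these coordinates range over $\mathbb R$. The temperatures and their reciprocals are exponentials of coordinates or of their negatives. The numerator and denominator of $F$ are positive everywhere. Hence each $E_i$ is computed by a program of constant length.

For $b\in\{0,1\}^d$, define the test
$$f_b(x_u,y_v)=\sum_i b_i\,\kappa_i(u)\kappa_i(v)E_i(u,v)-T.$$
After padding with unused coordinates, these $2^d$ tests form a model of size $O(d)$. By Theorem 1 it has at most $2^{H(n,d)}$ tables.

A VBC-Box graph is read from a table at $b=(1,\dots,1)$. A GBC-Box graph is determined by a table with $\kappa\equiv1$ together with its set of codes. There are at most $2^{\min(kd,2^d)}$ such sets. Smaller dimensions are included by padding the codes with zeros. ∎

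*Proof of Theorem 2.* Let $d=\lfloor cn^{1/10}\rfloor$ and $k=\lfloor n^{19/10}\rfloor$. Fewer codes are included by repetition. By Corollary 1, the three models together represent at most $2^{1+H(n,d)+kd}$ graphs. Since $n^{3/2}d^{7/2}\sqrt{\log n}=o(n^2)$,
$$1+H(n,d)+kd\le(C_0c^5+c)\,n^2+o(n^2).$$

Fix one of these graphs. By Hoeffding's inequality, the probability that it agrees with the random DAG on a fraction $1/2+\varepsilon$ or more of $A\times B$ is at most
$$\exp(-2\varepsilon^2|A||B|)\le\exp(-4\varepsilon^2n^2/9).$$
Choose $c$ with $C_0c^5+c\le\varepsilon^2/4$ and take a union bound.

For the degree statement we may assume that $\Delta$ is large. Take a hard DAG on $\Delta+1$ vertices and add isolated vertices. Any representation of the result restricts to a representation of the hard DAG. ∎

## D Trading Global Codes for Dimensions

The upper bound in Theorem 3 is an elementary construction, in which each code lists the edges from one block of sources to one target.

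**Proposition 3.** Let $n\ge2$ and $1\le w\le n$. At any positive temperatures, GBC-Box represents every graph on $n$ vertices with $n\lceil n/w\rceil$ codes in dimension $w+6\lceil\log_2n\rceil$.

*Proof.* Let $V=\{0,\dots,n-1\}$, $h=\lceil\log_2n\rceil$ and $M=4n^h$. We begin with hard scores, which are at most $1$. For $U\subseteq V$, define two filters and consider their scores on a pair $(u,v)$ of distinct vertices.

The *source filter* for $U$ is one coordinate. It gives $[u,u+1]$ to each $u\in U$ and $[0,M]$ to all other vertices. Its score is $1$ if $u\notin U$, and at most $1/M$ if $u\in U$.

The *target filter* for $U$ has two coordinates. The first gives $[0,M]$ to the vertices of $U$ and $[0,1]$ to the others. The second gives $[u,u+1]$ to each $u\in U$ and $[0,n]$ to the others. The product of the two scores is:

- at least $1/n$ if $v\notin U$;
- equal to $1/M$ if $v\in U$ and $u\notin U$;
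- equal to $0$ if $u,v\in U$.

Write each vertex as $tw+r$ with $0\le r<w$, and call $t$ its block and $r$ its residue. Use a source filter for each of the $w$ residue classes. Use a source filter for each of the $2h$ sets obtained by fixing one binary digit of the block. Use a target filter for each of the $2h$ sets obtained by fixing one binary digit of the vertex. This makes $w+6h$ coordinates.

There is one code for each block $t$ and each vertex $v$. It selects:

- the $h$ source filters whose fixed digit disagrees with $t$;
- the $h$ target filters whose fixed digit disagrees with $v$;
- the source filters of the residues $r$ with $(tw+r,v)\notin\mathcal E$.

The product of the selected scores is at least $n^{-h}$ on edges from block $t$ to $v$. It is at most $n^{-h}/4$ on every other pair. Thus $T=\log(2n^h)$ represents the graph, with strict inequalities on both sides.

Finally, multiply all endpoints by a common factor tending to infinity. Each LSE differs from the corresponding maximum by at most its temperature times $\log 2$, so every smoothed score tends to its hard score. For a large enough factor, the finitely many strict inequalities persist. ∎

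*Proof of Theorem 3.* Proposition 3 with $w=\lceil n/\lfloor k/n\rfloor\rceil$ uses at most $k$ codes. Since $k/n\to\infty$, it gives
$$d^*(n,k)\le(1+o(1))\,n^2/k+O(\log n). \tag{5}$$
There are $2^{n(n-1)}$ graphs, so Corollary 1 shows that $d=d^*(n,k)$ satisfies
$$n(n-1)\le H(n,d)+\min(kd,2^d). \tag{6}$$

Choose $c>0$ with $C_0c^5\le1/5$, and let $n$ be large. If $d>cn^{1/10}$, then $d=\Omega(n^2/k+\log n)$, because $n^2/k\le n^{1/10}$. Otherwise $H(n,d)\le n^2/4$. Then (6) gives both $kd\ge n^2/2$ and $2^d\ge n^2/2$, and the same conclusion follows. Together with (5), this proves the first claim.

Under the additional hypotheses, (5) gives $d\le(1+o(1))n^2/k=o(n^{1/10})$. Hence $H(n,d)=o(n^2)$, and (6) gives $kd\ge(1-o(1))n^2$. ∎
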